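# Dual Complex Forms of Non-Hermitian Dual Quaternion Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a dual quaternion matrix (DQM) is similar to a dual complex matrix. Every square quaternion matrix is similar to a complex matrix, and every dual quaternion is similar to a dual complex number. We show that the corresponding statement for all $n\times n$ DQMs holds if and only if $n\le 3$. More precisely, a given standard part allows this reduction for every dual part if and only if its Jordan block sizes at each real eigenvalue are $(m)$, $(1,\dots,1)$, $(2,1,\dots,1)$, $(2,2)$, $(2,2,1)$ or $(2,2,2)$. For an individual DQM, we give a criterion that can be tested in polynomial time for rational data. The failure can be large: some DQMs have at least $\lfloor n/12\rfloor^2$ non-complex entries in every Jordan-like form. We also deduce that a dual complex matrix of order at most seven that is similar to its conjugate is similar to a dual number matrix, and that this fails in every higher order. Finally, we describe all $4\times4$ DQMs for which the reduction fails, and construct a formation control Laplacian for which it fails.

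## 1 Introduction

Dual quaternions represent rigid motions, and matrices over them describe systems of rigid bodies. In formation control over a directed graph, the resulting Laplacian matrices are in general non-Hermitian [11].

Much of the spectral theory of these matrices rests on a reduction to commuting scalars. Every square quaternion matrix has a complex Jordan form [19]. Every dual quaternion is similar to a dual complex number [1, 2]. For unit dual quaternions, this is Chasles' theorem that a rigid motion is a screw motion. Qi and Luo [12] reduced Hermitian DQMs to diagonal dual number matrices, and Yao and Hou [17] reduced skew-Hermitian DQMs to diagonal dual complex matrices. For a general DQM, the dual complex adjoint matrix [1] gives a commutative model of twice the order, and this model detects unitary similarity [18].

To analyze the power method, Yang, Qi and Cui [16] introduced the Jordan-like form $\operatorname{diag}(J_1+H_1\epsilon,\dots,J_t+H_t\epsilon)$ of a non-Hermitian DQM. The Jordan matrices $J_i$ are complex, but the dual parts $H_i$ are quaternion matrices and are not unique. They showed that $H_1$ can be made complex when the dominant eigenvalue of the standard part is real and semisimple [16, Lemma 3.4]. This suggests a question that, as far as we know, has not been considered: *can all the $H_i$ be made complex?*

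In this paper, we answer this question. The answer is yes up to order three, but no for
$$
\hat A_0=\begin{pmatrix}0&1&0&0\\ \mathbf i\epsilon&0&1&0\\ 0&0&0&\epsilon\\ \mathbf j\epsilon&0&0&0\end{pmatrix}.\tag{1}
$$
Our main result, Theorem 3.8, lists exactly the standard parts for which the answer is yes for every dual part. At a real eigenvalue, three infinite families and three isolated Jordan types are allowed. Non-real eigenvalues impose no restriction.

The main difficulty is that no general canonical form is available. Even for commuting scalars, Qi and Cui [10] obtained Jordan forms only when the standard part is diagonalizable or a single Jordan block; see also [15]. Similarity classes over commutative local rings of length two were described up to order four by Prasad, Singla and Spallone [9], and order five is treated in [7]. Nagornyi [8] showed that such a similarity problem in order $4n$ contains the problem for pairs of $n\times n$ matrices.

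We borrow two ideas from this commutative theory. One is the encoding of a dual part by a smaller polynomial matrix [9, Section 5], which is closely related to the approach of [5]. The other is that a single matrix can hide a pair, which in our counterexamples is $(\mathbf i,\mathbf j)$. For the positive results, we avoid canonical forms for DQMs and construct commuting matrices instead.

Section 2 collects the background. Section 3 proves the criterion, the classification and the quadratic lower bound, and then treats dual complex matrices. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

As in [16], $\mathbb Q$ denotes the quaternions, with units $\mathbf i,\mathbf j,\mathbf k$. The symbols $\mathbb{DR}$, $\mathbb{DC}$, $\mathbb{DQ}$ denote the dual numbers, dual complex numbers and dual quaternions. We write $[X,Y]=XY-YX$.

### 2.1 Quaternion matrices

Every square quaternion matrix is similar to a complex Jordan matrix whose eigenvalues have nonnegative imaginary parts. This matrix is unique up to the order of its blocks [19]. The list of block sizes at an eigenvalue is its *Jordan type*, and exponents in a type denote repetition.

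We use three elementary facts. We have $\operatorname{Re}\operatorname{tr}(XY)=\operatorname{Re}\operatorname{tr}(YX)$. Every quaternion commutes with some non-real quaternion. Every automorphism of the real algebra $\mathbb Q$ is inner.

The next statement follows from the Kronecker form of a quaternion pencil [13, Chapter 7], by collecting the singular and infinite blocks, whose entries are $0$ and $1$.

**Theorem 2.1** ([13]). *For $E,B\in\mathbb Q^{n\times n}$, there are invertible quaternion matrices $P,Q$ such that*
$$PEQ=\operatorname{diag}(E_1,I),\qquad PBQ=\operatorname{diag}(B_1,F_1),$$
*where $E_1,B_1$ are real square matrices of the same order. Either diagonal block may be empty.*

### 2.2 Dual quaternion matrices

A DQM is $\hat A=A_s+A_d\epsilon$, where $A_s,A_d$ are quaternion matrices, $\epsilon$ is central and $\epsilon^2=0$. A square DQM is invertible exactly when $A_s$ is. Similarity is taken over $\mathbb{DQ}$ unless stated otherwise.

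**Theorem 2.2** (Jordan-like form, [16, Theorem 3.3]). *Every square DQM is similar to $\operatorname{diag}(J_1+H_1\epsilon,\dots,J_t+H_t\epsilon)$, where the $J_i$ are the parts of the Jordan form of $A_s$ belonging to its distinct eigenvalues, and the $H_i$ are quaternion matrices.*

For $\hat A\in\mathbb{DQ}^{n\times n}$, define the real algebra
$$
\mathcal S(\hat A)=\{X_s:\ \hat X\in\mathbb{DQ}^{n\times n},\ \hat X\hat A=\hat A\hat X\}.
$$
It is the quotient of the algebra of all DQMs commuting with $\hat A$ by a nilpotent ideal.

The matrix $\hat A$ makes $\mathbb{DQ}^n$ a module over a polynomial ring. Its direct summands are free over $\mathbb{DQ}$, since $\mathbb{DQ}$ is local. Hence the theorems of Krull–Schmidt, Wedderburn and Frobenius [6] give the following.

**Theorem 2.3.** *Every square DQM $\hat A$ is similar to a direct sum of indecomposable DQMs, which are unique up to order and similarity. If the non-similar summands $\hat A_i$ occur with multiplicities $k_i$, then*
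$$
\mathcal S(\hat A)/\mathrm{rad}\ \cong\ \prod_i\Delta_i^{k_i\times k_i},\qquad \Delta_i=\mathcal S(\hat A_i)/\mathrm{rad}\in\{\mathbb R,\mathbb C,\mathbb Q\},\tag{2}
$$
*where $\mathrm{rad}$ is the Jacobson radical. Existence and uniqueness of the decomposition also hold over $\mathbb{DC}$ and $\mathbb{DR}$.*

### 2.3 Dual complex adjoint matrix

Write $\hat A=\hat A_1+\hat A_2\mathbf j$ with dual complex $\hat A_1,\hat A_2$. Its adjoint matrix [1] is
$$
\mathcal J(\hat A)=\begin{pmatrix}\hat A_1&\hat A_2\\-\overline{\hat A_2}&\overline{\hat A_1}\end{pmatrix}.
$$
This is the matrix of $\hat A$ acting on $\mathbb{DQ}^n$ viewed as a right $\mathbb{DC}$-module. As for quaternion matrices [14], multiplication shows that
$$
\mathcal J(\hat A)\,W=W\,(\hat A\oplus\hat A),\qquad W=\begin{pmatrix}I&\mathbf iI\\ \mathbf jI&\mathbf kI\end{pmatrix},\tag{3}
$$
and $W$ is invertible.

## 3 Complex forms of non-Hermitian dual quaternion matrices

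We say that a square DQM *has a complex form* if it is similar to a dual complex matrix. We first identify the obstruction to a complex form, and then determine where it can occur.

### 3.1 Existence of a complex form

**Definition 3.1.** A quaternion matrix is *trivial* if it is the sum of a real multiple of $I$ and a nilpotent matrix. A DQM $\hat A$ is *exceptional* if every matrix in $\mathcal S(\hat A)$ is trivial, or equivalently, if $\mathcal S(\hat A)/\mathrm{rad}\cong\mathbb R$.

By (2), an exceptional DQM is indecomposable. Since $A_s\in\mathcal S(\hat A)$, its standard part has a single eigenvalue, which is real. We call the Jordan type at this eigenvalue the *type* of $\hat A$.

**Theorem 3.1.** *For $\hat A\in\mathbb{DQ}^{n\times n}$, the following are equivalent.*

1. *$\hat A$ has a complex form.*
2. *$\hat A$ has a Jordan-like form in which all $H_i$ are complex.*
3. *$\mathcal S(\hat A)$ contains a matrix with no real eigenvalue.*
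4. *Every exceptional summand of $\hat A$ has even multiplicity.*
5. *$\mathcal J(\hat A)$ is similar over $\mathbb{DC}$ to $\hat C\oplus\overline{\hat C}$ for some $\hat C\in\mathbb{DC}^{n\times n}$.*

*Proof.* $1\Leftrightarrow2$. Given a dual complex matrix, bring its standard part to complex Jordan form. Remove the dual blocks joining distinct eigenvalues by solving complex Sylvester equations. Conjugation by $\mathbf jI$ replaces a diagonal block by its complex conjugate. Apply it to each block whose eigenvalue has negative imaginary part, and regroup the blocks. The converse is clear.

$1\Rightarrow3$. A dual complex matrix commutes with $\mathbf iI$.

$3\Rightarrow1$. Suppose that $\hat X$ commutes with $\hat A$ and $X_s$ has no real eigenvalue. Let $f$ be the square of the real minimal polynomial of $X_s$. Then $f(\hat X)=0$, and $f$ has no real root.

There is a unique polynomial $g$ of degree less than $\deg f$ that interpolates, with multiplicities, the constant $\mathbf i$ at the roots of $f$ in the upper half-plane and $-\mathbf i$ at the other roots. By uniqueness, $g$ is real. Moreover, $f$ divides $g^2+1$. Thus $\hat K=g(\hat X)$ commutes with $\hat A$ and satisfies $\hat K^2=-I$.

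The Jordan form of $K_s$ is $\mathbf iI$, so we may assume $K_s=\mathbf iI$. Then $\hat P=(I-\hat K\mathbf i)/2$ has standard part $I$, and $\hat K\hat P=\hat P\mathbf i$. Hence $\hat P^{-1}\hat A\hat P$ commutes with $\mathbf iI$, and is dual complex.

$3\Leftrightarrow4$. A real number $\lambda$ is an eigenvalue of $Z\in\mathcal S(\hat A)$ exactly when the image of $Z-\lambda I$ in (2) is not invertible. The algebras $\mathbb C^{k\times k}$, $\mathbb Q^{k\times k}$ and $\mathbb R^{2k\times2k}$ contain square roots of $-I$. In contrast, every real matrix of odd order has a real eigenvalue.

$1\Leftrightarrow5$. For a dual complex matrix $\hat C$, we have $\mathcal J(\hat C)=\hat C\oplus\overline{\hat C}$, which gives one direction. Conversely, condition 5 and (3) imply that $\hat A\oplus\hat A$ is similar to $\hat C\oplus\hat C$. By Theorem 2.3, $\hat A$ is similar to $\hat C$. ∎

The criterion can be tested without computing eigenvalues of $A_s$.

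**Corollary 3.2.** *For DQMs whose real coordinates are rational, the existence of a complex form is decidable in deterministic polynomial time.*

*Proof.* A linear system gives a rational basis of $\mathcal S=\mathcal S(\hat A)$. By Dickson's trace criterion (see [4]), the radical is the kernel of the form $\operatorname{Re}\operatorname{tr}(XY)$ on $\mathcal S$. Linear algebra therefore yields $\mathcal S/\mathrm{rad}$ and its center $\mathcal K$.

For $z,w\in\mathcal K$, let $t_1(z,w)$ and $t_2(z,w)$ be the real traces of multiplication by $zw$ on $\mathcal S/\mathrm{rad}$ and on $\mathcal K$, respectively. The form $t_2$ is nondegenerate, so $t_1(z,w)=t_2(\Theta z,w)$ defines an operator $\Theta$ on $\mathcal K$. On the center of a factor of (2), $\Theta$ is multiplication by the dimension of that factor over its center. This is an integer at most $4n^2$.

Compute the sum $\mathcal K_{\rm odd}$ of the eigenspaces of $\Theta$ for odd integers. It consists of the centers of the factors $\mathbb R^{k\times k}$ and $\mathbb C^{k\times k}$ with $k$ odd. The form $t_2$ has signature $1$ on $\mathbb R$ and $0$ on $\mathbb C$. Hence condition 4 holds exactly when $t_2$ has signature zero on $\mathcal K_{\rm odd}$. The signature of a rational symmetric matrix is computable in polynomial time. ∎

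### 3.2 The symbol of a block

A real shift does not change $\mathcal S(\hat A)$. To find exceptional matrices, it is therefore enough to study $N+H\epsilon$, where
$$N=\operatorname{diag}(J_{m_1}(0),\dots,J_{m_r}(0))$$
consists of upper triangular Jordan blocks, in any order. We adapt the relation matrices of [9, Section 5] to quaternion coefficients.

Let $x$ be a central variable and put $D=\operatorname{diag}(x^{m_1},\dots,x^{m_r})$. Identify $\mathcal V=\mathbb Q^n$ with the right module $\mathbb Q[x]^r/D\,\mathbb Q[x]^r$, with generators $g_1,\dots,g_r$. The $s$-th unit vector of the $i$-th block corresponds to $g_ix^{m_i-s}$, so that $N$ is multiplication by $x$.

The matrices commuting with $N$ are the endomorphisms of this module. They are represented by the $r\times r$ polynomial matrices $Z$ for which
$$Z^\sharp=D^{-1}ZD$$
is also polynomial. We use the same letter for an endomorphism and its representative. Since $Z(0)$ is the induced map on $\mathcal V/N\mathcal V$, the endomorphism $Z$ is trivial if and only if $Z(0)$ is trivial.

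Write $B\equiv\tilde B$ if the $(i,j)$ entries of these polynomial matrices agree modulo $x^{\min(m_i,m_j)}$ for all $i,j$.

**Definition 3.2.** Let $h^{ij}_{st}$ be the entries of the $(i,j)$ block of $H$. The *symbol* $B(H)$ is the $r\times r$ matrix, taken up to $\equiv$, with entries
$$
b_{ij}(x)=\sum_{s,t}h^{ij}_{st}\,x^{m_i-s+t-1}.\tag{4}
$$

**Lemma 3.3.** *Every $r\times r$ polynomial matrix is a symbol. If $B=B(H)$, then*
$$
\mathcal S(N+H\epsilon)=\{Z:\ ZN=NZ,\ ZB\equiv BZ^\sharp\}.\tag{5}
$$
*Moreover, $N+\tilde H\epsilon$ is similar to $N+H\epsilon$ if and only if $B(\tilde H)\equiv Z^{-1}BZ^\sharp$ for some invertible $Z$ commuting with $N$.*

*Proof.* Surjectivity follows from (4) by using the first column of each block. Formula (4) says that the $j$-th column of $B(H)$ is
$$
\sum_{l=0}^{m_j-1}N^{m_j-1-l}HN^lg_j\pmod{N^{m_j}\mathcal V}.\tag{6}
$$
For $H=[N,Y]$, this sum telescopes to $N^{m_j}Yg_j$, so the symbol vanishes. The real codimension of the space of these commutators equals the dimension of the centralizer of $N$, which is $4\sum_{i,j}\min(m_i,m_j)$. The space of symbols has the same dimension. Hence $B(H)\equiv0$ exactly when $H=[N,Y]$ for some $Y$.

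Let $Z$ commute with $N$. By (6), $B(ZH)\equiv ZB(H)$. A term $g_kx^th$ of $Zg_j$, with $h\in\mathbb Q$, satisfies $m_j+t\ge m_k$. Its contribution to the $j$-th column of $B(HZ)$ is
$$
\sum_{l=t}^{m_j+t-1}N^{m_j+t-1-l}HN^lg_kh
\ \equiv\ N^{m_j+t-m_k}\sum_{l=0}^{m_k-1}N^{m_k-1-l}HN^lg_kh \pmod{N^{m_j}\mathcal V}.
$$
Indeed, the terms with $l\ge m_k$ vanish, and those with $l<t$ lie in $N^{m_j}\mathcal V$. Thus $B(HZ)\equiv B(H)Z^\sharp$.

Finally, $(N+H\epsilon)(Z+Y\epsilon)=(Z+Y\epsilon)(N+\tilde H\epsilon)$ means that $NZ=ZN$ and $Z\tilde H-HZ=[N,Y]$. Both remaining assertions follow. ∎

**Remark 3.1.** Let $*$ denote the conjugate transpose, with $x^*=x$. If $Z$ satisfies (5) for $B$, then $(Z^\sharp)^*$ satisfies (5) for $B^*$. When the $m_i$ are sorted, $Z(0)$ and $Z^\sharp(0)$ are block triangular with the same diagonal blocks. Hence $B$ is the symbol of an exceptional matrix if and only if $B^*$ is.

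### 3.3 Admissible Jordan types

**Definition 3.3.** A Jordan type is *admissible* if it is one of
$$
(m),\qquad(1^k),\qquad(2,1^k),\qquad(2,2),\qquad(2,2,1),\qquad(2,2,2),\qquad m,k\ge1.
$$

Every nonempty sublist of an admissible type is admissible. We show that no exceptional matrix has an admissible type, by finding a nontrivial solution of (5) in each case.

For the type $(2^s,1^k)$, write in block form
$$
B=\begin{pmatrix}\alpha+ax&b\\c&f\end{pmatrix},\qquad
Z=\begin{pmatrix}p+p'x&qx\\u&v\end{pmatrix},\qquad
Z^\sharp=\begin{pmatrix}p+p'x&q\\ux&v\end{pmatrix},
$$
with constant matrix coefficients. Then (5) requires the following five expressions to vanish:
$$
\begin{aligned}
L_0&=[p,\alpha],& L_1&=[p,a]+[p',\alpha]+qc-bu,\\
L_2&=pb-\alpha q-bv,& L_3&=u\alpha+vc-cp,\\
L_4&=[v,f]+ub-cq.
\end{aligned}\tag{7}
$$

**Lemma 3.4.** *No exceptional DQM has type $(m)$, $(1^k)$ or $(2,1^k)$. Consequently, every DQM of order at most three has a complex form.*

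*Proof.* **Type $(m)$.** The symbol is a scalar polynomial, and $Z^\sharp=Z$. If the symbol is real, take $Z=\mathbf i$. Otherwise, write it as a real polynomial plus $x^tz(x)$ with $z(0)$ non-real, and take $Z=z(x)$.

**Type $(1^k)$.** The matrix $H\epsilon$ has a complex form, by the Jordan form of $H$. By Theorem 3.1, it is not exceptional.

**Type $(2,1^k)$.** Here $p$ is a quaternion, and we show that (7) has a solution with $p\notin\mathbb R$. Let $\mathcal Z$ be the real space of all tuples $\zeta=(p,p',q,u,v)$. Let $\mathcal S\subseteq\mathcal Z$ be the solution space of (7), and let $\mathcal E\supseteq\mathcal S$ be the solution space when $L_1$ is omitted.

We first find a non-real $p$ in $\mathcal E$. Put
$$E=\operatorname{diag}(0,I_k),\qquad B_0=\begin{pmatrix}\alpha&b\\c&f\end{pmatrix}.$$
The equation $XE=EY$ holds exactly when
$$
X=\begin{pmatrix}p_1&0\\u&v\end{pmatrix},\qquad Y=\begin{pmatrix}p_2&q\\0&v\end{pmatrix}.
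$$
If $p_1=p_2=p$, then $XB_0=B_0Y$ is the system defining $\mathcal E$. Such pairs $(X,Y)$ can be multiplied. Thus the set $p(\mathcal E)$ of values of $p$ on $\mathcal E$ is a real subalgebra of $\mathbb Q$.

Apply Theorem 2.1 to $E,B_0$. For $h\in\mathbb Q$, set
$$
X(h)=P^{-1}\operatorname{diag}(hI,0)P,\qquad Y(h)=Q\operatorname{diag}(hI,0)Q^{-1}.
$$
Since $E_1,B_1$ are real, we have $X(h)E=EY(h)$ and $X(h)B_0=B_0Y(h)$. The corner entries $p_1(h),p_2(h)$ are real-linear and multiplicative in $h$. The left and right null vectors of $\operatorname{diag}(E_1,I)$ are supported in its first block, so $p_1(1)=p_2(1)=1$.

Hence $p_1,p_2$ are automorphisms of $\mathbb Q$. The automorphism $p_1^{-1}\circ p_2$ is inner and therefore fixes a non-real $h$. For this $h$, the quaternion $p_1(h)=p_2(h)$ is non-real. It follows that $\dim p(\mathcal E)$ is $2$ or $4$.

We now restore $L_1$ by a parity argument. On $\mathcal Z$, define
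$$
\omega(\zeta,\tilde\zeta)=\operatorname{Re}\big(\tilde p\,L_1+\tilde p'L_0+\tilde q\,L_3\big)+\operatorname{Re}\operatorname{tr}\big(\tilde u\,L_2+\tilde v\,L_4\big),
$$
where the $L_i$ are evaluated at $\zeta$. In $\omega(\zeta,\zeta)$, the terms cancel in pairs by cyclicity of the real trace. So $\omega$ is alternating.

Let $\mathcal Z_0$ be the subspace $p=0$. With respect to $\omega$, we have $\mathcal Z^\perp=\mathcal S$ and $\mathcal Z_0^\perp=\mathcal E$, and hence $\mathcal E^\perp=\mathcal Z_0+\mathcal S$. The kernel of the restriction of $\omega$ to $\mathcal E$ is therefore $(\mathcal E\cap\mathcal Z_0)+\mathcal S$. Its codimension in $\mathcal E$ is $\dim p(\mathcal E)-\dim p(\mathcal S)$. This number is even, being the rank of an alternating form. Thus $\dim p(\mathcal S)$ is even. Since $1\in p(\mathcal S)$, the space $p(\mathcal S)$ contains a non-real quaternion.

These three families include all types of total size at most three. The last assertion now follows from Theorem 3.1. ∎

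**Lemma 3.5.** *No exceptional DQM has type $(2,2)$, $(2,2,2)$ or $(2,2,1)$.*

*Proof.* For $(2,2)$ and $(2,2,2)$, the symbol is itself a DQM of order two or three, with $x$ in place of $\epsilon$. Condition (5) is commutation with this DQM. Lemma 3.4 and Theorem 3.1 give a solution for which $Z(0)$ has no real eigenvalue.

For $(2,2,1)$, we consider three cases.

**Case (i): $\binom{\alpha}{c}$ or $(\alpha\ \ b)$ has rank two.** By Remark 3.1, assume the former. The $3\times3$ DQM
$$
\hat M=\begin{pmatrix}\alpha&0\\c&0\end{pmatrix}+\begin{pmatrix}a&b\\0&f\end{pmatrix}\epsilon
$$
commutes with some $\hat X$ whose standard part has no real eigenvalue. The kernel of $M_s$ is spanned by the third unit vector and is preserved by $X_s$. We may therefore write
$$
\hat X=\begin{pmatrix}p&0\\u&v\end{pmatrix}+\begin{pmatrix}p'&q\\ *&*\end{pmatrix}\epsilon .
$$
The standard part of $[\hat X,\hat M]=0$ gives $L_0=L_3=0$. The $(1,1)$, $(1,2)$ and $(2,2)$ blocks of its dual part give $L_1=L_2=L_4=0$. The solution is nontrivial, because $Z(0)=X_s$.

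**Case (ii): $b=\alpha q_0$ and $c=u_0\alpha$ for some $q_0,u_0$.** Then
$$(p,p',q,u,v)=(0,\ q_0u_0,\ -q_0,\ -u_0,\ 1)$$
solves (7), and $Z(0)$ has eigenvalues $0$ and $1$. If Case (i) fails and $\alpha\ne0$, we are in this case. The same holds if $\alpha,b,c$ all vanish.

**Case (iii): $\alpha=0$ and $(b,c)\ne(0,0)$.** By Remark 3.1, assume $b\ne0$. A constant change of basis in the first two coordinates gives $b=(1,0)^\top$, and makes $c$ equal to $(c_1,0)$ with $c_1\ne0$, to $(0,1)$, or to $(0,0)$. Write $c=(c_1,c_2)$, $a=(a_{ij})$ and $g=a_{11}+f$, and take
$$
p=\begin{pmatrix}v&w\\0&y\end{pmatrix},\qquad p'=0,\qquad q=\begin{pmatrix}0\\q_2\end{pmatrix}.
$$
Then $L_0=L_2=0$. Choose the first entry of $u$ to make $L_4$ vanish, and the second to make the $(1,2)$ entry of $L_1$ vanish. The remaining equations are $vc=cp$ and
$$
[v,g]+wa_{21}=c_2q_2,\qquad ya_{21}-a_{21}v+q_2c_1=0,\qquad [y,a_{22}]-a_{21}w+q_2c_2=0.
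$$
They have the following nontrivial solutions.

- If $c=(c_1,0)$ with $c_1\ne0$, take $v=w=0$, $y=1$ and $q_2=-a_{21}c_1^{-1}$.
- If $c=(0,1)$, take $y=v$ and $q_2=[v,g]+wa_{21}$. We then need $[v,a_{21}]=0$ and $[v,g+a_{22}]+[w,a_{21}]=0$. For non-real $a_{21}$, take $v=a_{21}$ and $w=g+a_{22}$. For real $a_{21}$, take $w=0$ and a non-real $v$ commuting with $g+a_{22}$.
- If $c=0$ and $a_{21}=0$, take $v=w=0$ and $y=1$.
- If $c=0$ and $a_{21}\ne0$, take a non-real $v$ commuting with $g+a_{21}^{-1}a_{22}a_{21}$. Set $y=a_{21}va_{21}^{-1}$ and $w=-[v,g]a_{21}^{-1}$. ∎

### 3.4 Admissibility is also necessary

We next construct exceptional matrices with two and with four Jordan blocks.

**Lemma 3.6.** *For $m\ge3$ and $1\le l\le m$, there is an exceptional DQM of type $(m,l)$.*

*Proof.* Put $d=m-l$ and $e=\min(l-1,m-3)$. Consider the symbol $B$ below, and write a general $Z$ commuting with $N$ in terms of polynomials $p,q,u,v$:
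$$
B=\begin{pmatrix}\mathbf ix^{m-2}&x^e\\ \mathbf jx^{l-1}&0\end{pmatrix},\qquad
Z=\begin{pmatrix}p&qx^d\\u&v\end{pmatrix},\qquad
Z^\sharp=\begin{pmatrix}p&q\\ux^d&v\end{pmatrix}.
$$
Condition (5) reads
$$
\begin{aligned}
p\mathbf ix^{m-2}+q\mathbf jx^{m-1}&\equiv\mathbf ipx^{m-2}+ux^{e+d}&&\pmod{x^m},\\
px^e&\equiv\mathbf iqx^{m-2}+vx^e&&\pmod{x^l},\\
u\mathbf ix^{m-2}+v\mathbf jx^{l-1}&\equiv\mathbf jpx^{l-1}&&\pmod{x^l},\\
ux^e&\equiv\mathbf jqx^{l-1}&&\pmod{x^l}.
\end{aligned}
$$
The last line shows that $x^{l-1-e}$ divides $u$. Hence $x^{m-1}$ divides $ux^{e+d}$, and $x^l$ divides $ux^{m-2}$. Comparing the coefficients of $x^{m-2}$, $x^e$ and $x^{l-1}$ in the first three lines gives
$$
p(0)\mathbf i=\mathbf ip(0),\qquad p(0)=v(0),\qquad v(0)\mathbf j=\mathbf jp(0).
$$
So $p(0)=v(0)$ is real. If $d>0$, the upper right entry of $Z(0)$ is zero. If $d=0$, then $l-1-e=2$, so $u(0)=0$. In both cases $Z(0)$ is trivial. ∎

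For $(m,l)=(3,1)$, this is the symbol of the matrix $\hat A_0$ in (1).

**Lemma 3.7.** *There are exceptional DQMs of types $(2,2,1,1)$, $(2,2,2,1)$ and $(2,2,2,2)$.*

*Proof.* Order the block sizes as $(2,2,m_3,m_4)$ with $m_3\le m_4\le2$. Take the polynomial symbol $B=x^{-1}GD$, where
$$
G=\begin{pmatrix}0&\mathbf i&0&\mathbf j\\x^{-1}&0&0&0\\0&x^{-1}&0&0\\0&0&1&0\end{pmatrix}.
$$
Let $Z=(z_{ij})$ satisfy (5), and put
$$T=[Z,G]=x(ZB-BZ^\sharp)D^{-1}.$$
Then $T$ is polynomial, and $T_{ij}(0)=0$ whenever $m_i\ge m_j$.

Since $T$ has no pole, $Z(0)$ commutes with the coefficient of $x^{-1}$ in $G$. At $x=0$, this gives
$$
z_{12}=z_{13}=z_{14}=z_{23}=z_{24}=z_{42}=z_{43}=0,\qquad z_{11}=z_{22}=z_{33}=:\lambda.
$$
In particular, $Z(0)$ is lower triangular in the index order $1,2,4,3$. The following entries vanish at $x=0$:
$$
\begin{aligned}
T_{23}&=z_{24}-x^{-1}z_{13},& T_{12}&=z_{11}\mathbf i+x^{-1}z_{13}-\mathbf iz_{22}-\mathbf jz_{42},\\
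T_{43}&=z_{44}-z_{33},& T_{14}&=z_{11}\mathbf j-\mathbf iz_{24}-\mathbf jz_{44}.
\end{aligned}
$$
The first pair gives $[\lambda,\mathbf i]=0$. The second gives $z_{44}(0)=\lambda$ and $[\lambda,\mathbf j]=0$. Thus $\lambda$ is real, and $Z(0)$ is trivial. ∎

Table 1 shows that the four preceding lemmas cover all Jordan types.

| Jordan type | Admissible | Lemma |
|---|---|---|
| One block | yes | 3.4 |
| All sizes at most 2, at most one equal to 2 | yes | 3.4 |
| All sizes at most 2, at least two equal to 2, at most three blocks | yes | 3.5 |
| At least two blocks, some size at least 3 | no | 3.6 |
| All sizes at most 2, at least two equal to 2, at least four blocks | no | 3.7 |

*Table 1. Classification of Jordan types. Each type in the last two rows has a sublist treated in the indicated lemma.*

We can now prove the main result.

**Theorem 3.8.** *Let $A_s\in\mathbb Q^{n\times n}$. Then $A_s+A_d\epsilon$ has a complex form for every $A_d\in\mathbb Q^{n\times n}$ if and only if the Jordan type at every real eigenvalue of $A_s$ is admissible. In particular, all $n\times n$ DQMs have complex forms if and only if $n\le3$.*

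*Proof.* Suppose that all these types are admissible. The type of an exceptional summand of $A_s+A_d\epsilon$ would be a sublist of one of them, and hence admissible. Lemmas 3.4 and 3.5 exclude such a summand, so Theorem 3.1 gives a complex form.

Conversely, suppose that the type at a real eigenvalue $\lambda$ is inadmissible. By Table 1, we may assume after a similarity that $A_s=(\lambda I+N)\oplus C$, where $C$ is complex and $N$ has a type from Lemma 3.6 or 3.7. Choose $H$ so that $\hat E=\lambda I+N+H\epsilon$ is exceptional. By Theorem 3.1, $\hat E$ has even multiplicity in $C$, viewed as a DQM. It therefore has odd multiplicity in $\hat E\oplus C$, which has no complex form.

Finally, the smallest inadmissible type is $(3,1)$, and $(n-1,1)$ is inadmissible for every $n\ge4$. ∎

### 3.5 The number of non-complex entries

When a complex form does not exist, one may still hope for a Jordan-like form with only $O(n)$ non-complex entries. This also fails.

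**Theorem 3.9.** *For every $n\ge12$, there is an $n\times n$ DQM $\hat A$ such that every DQM similar to $\hat A$ whose standard part is a Jordan matrix has at least $\lfloor n/12\rfloor^2$ entries outside $\mathbb{DC}$.*

*Proof.* Let $k=\lfloor n/12\rfloor$, let $N$ have type $(6^k,4^k,2^k)$, and take $\hat A=(N+H\epsilon)\oplus I_{n-12k}$, with $H$ to be chosen. After a permutation, a similar matrix of the stated kind has standard part $N\oplus I$. The standard part of the similarity is then block diagonal, so the leading block $N+\tilde H\epsilon$ is similar to $N+H\epsilon$.

Partition symbols into $3\times3$ arrays of $k\times k$ blocks. Consider the symbols for which each block $B_{ij}$ is divisible by $x^{6-i-j}$. For $|i-j|\le1$, the coefficient $Y_{ij}$ of this power is well defined modulo $\equiv$. These seven matrices can be prescribed freely.

If $Z$ commutes with $N$, then $Z_{il}$ is divisible by $x^{\max(0,2(l-i))}$, and $Z^\sharp_{lj}$ is divisible by $x^{\max(0,2(l-j))}$. Therefore
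$$
x^{6-i-j+|i-l|}\ \text{ divides }\ Z_{il}B_{lj},\qquad x^{6-i-j+|j-l|}\ \text{ divides }\ B_{il}Z^\sharp_{lj}.
$$
By Lemma 3.3, the symbol of $\tilde H$ belongs to the same class, and its seven coefficients are
$$
\tilde Y_{ij}=G_i^{-1}Y_{ij}G_j,\qquad G_i=Z_{ii}(0)\in GL_k(\mathbb Q).
$$

By (4), each entry of $\tilde H$ contributes to at most one coefficient of one entry of the symbol. So if $\tilde H$ has at most $s=k^2-1$ non-complex entries, the same is true of the tuple $(\tilde Y_{ij})$. Such tuples form a finite union of real subspaces of dimension $14k^2+2s$. The group $GL_k(\mathbb Q)^3$ has real dimension $12k^2$. Since
$$14k^2+2s+12k^2<28k^2,$$
the orbits of these tuples have measure zero in the space of all tuples. Choose $H$ so that $(Y_{ij})$ lies outside this set. ∎

Since there are only $n^2$ entries, the quadratic order is optimal.

### 3.6 Non-Hermitian dual complex matrices

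A complex matrix that is similar to its entrywise conjugate is similar to a real matrix. Theorem 3.8, combined with the classical Frobenius–Schur sign argument, determines when this survives over the dual numbers. An analogous failure for complex Lie algebras was found in [3]. In this subsection, similarity of dual complex matrices is taken over $\mathbb{DC}$.

**Theorem 3.10.** *For $C_s\in\mathbb R^{n\times n}$, the following are equivalent.*

1. *Every dual complex matrix with standard part $C_s$ that is similar to its conjugate is similar to a dual number matrix.*
2. *No real eigenvalue of $C_s$ has a Jordan type containing two disjoint copies of the same inadmissible type.*

*In particular, similarity to the conjugate implies similarity to a dual number matrix throughout $\mathbb{DC}^{n\times n}$ if and only if $n\le7$.*

*Proof.* $2\Rightarrow1$. By Theorem 2.3, a matrix similar to its conjugate is a direct sum of pairs $\hat F\oplus\overline{\hat F}$ and of indecomposable matrices similar to their conjugates. Each pair is similar to the dual number matrix
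$$\begin{pmatrix}\operatorname{Re}\hat F&-\operatorname{Im}\hat F\\ \operatorname{Im}\hat F&\operatorname{Re}\hat F\end{pmatrix}.$$

Let $\hat F$ be a summand of the second kind, of order $l$. There is an invertible conjugate-linear map $\sigma$ of $\mathbb{DC}^l$ commuting with $\hat F$ and $\epsilon$. By indecomposability, the complex-linear map $\sigma^2$ has a single eigenvalue $\mu\ne0$. It is real, because $\sigma$ commutes with $\sigma^2$. Replace $\sigma$ by $|\mu|^{-1/2}\sigma(\sigma^2/\mu)^{-1/2}$, defined by the terminating binomial series. Then $\sigma^2=\pm I$.

If $\sigma^2=I$, the fixed vectors form a $\mathbb{DR}$-module $\mathcal M$ with $\mathbb{DC}^l=\mathcal M\oplus\mathcal M\mathbf i$. This module is free. In a basis of it, $\hat F$ is a dual number matrix.

If $\sigma^2=-I$, the rule $\hat{\mathbf v}\mathbf j=\sigma(\hat{\mathbf v})$ makes $\mathbb{DC}^l$ a right $\mathbb{DQ}$-module. It is free, because the kernel and image of $\epsilon$ coincide. Hence $\hat F$ is similar to $\mathcal J(\hat A)$ for a DQM $\hat A$. Since $\hat F$ is indecomposable, $\hat A$ has no complex form. By Theorem 3.8, $A_s$ has an inadmissible type at a real eigenvalue. This type occurs twice in $\mathcal J(A_s)$, contradicting condition 2.

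$1\Rightarrow2$. Suppose that condition 2 fails. By Table 1 and Lemmas 3.6 and 3.7, we may assume after a real similarity that $C_s=E_s\oplus E_s\oplus R$, where $E_s,R$ are real and $\hat E$ is exceptional. The matrix $\hat C=\mathcal J(\hat E)\oplus R$ has standard part $C_s$ and is similar to its conjugate.

Suppose that $\hat C$ is similar to a dual number matrix $\hat M$. Restricting scalars to $\mathbb{DR}$ shows that $R\oplus R$ is a direct summand of $\hat M\oplus\hat M$. By Theorem 2.3, $\hat M$ is similar over $\mathbb{DR}$ to some $\hat M_1\oplus R$. By the same theorem over $\mathbb{DC}$, $\mathcal J(\hat E)$ is similar to $\hat M_1$.

A dual number matrix commutes with all quaternion scalars. By (3), the algebra $\mathcal S(\hat E\oplus\hat E)$ therefore contains a copy of $\mathbb Q$ with the same identity. This copy embeds in the quotient by the radical, which is $\mathbb R^{2\times2}$. That is impossible, since both algebras have dimension four and only one is a division algebra.

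For the last assertion, a standard part similar to its conjugate may be taken real. The smallest type violating condition 2 is $(3,3,1,1)$, and it occurs in every order $n\ge8$. ∎

## 4 Examples

### 4.1 Matrices of order four

By Theorem 3.8, a $4\times4$ DQM without a complex form has a standard part similar to $J_3(\lambda)\oplus(\lambda)$ with $\lambda$ real. The obstruction can then be read from five entries.

**Theorem 4.1.** *Let $\hat A=(J_3(\lambda)\oplus(\lambda))+H\epsilon$, where $\lambda\in\mathbb R$ and $H=(h_{ij})\in\mathbb Q^{4\times4}$. Then $\hat A$ has no complex form if and only if*
$$
h_{31}=0\qquad\text{and}\qquad[\,h_{21}+h_{32},\ h_{34}h_{41}\,]\ne0.
$$

*Proof.* By Theorem 3.1 and Lemma 3.4, we must decide whether $\hat A$ is exceptional. Its symbol is
$$B=\begin{pmatrix}\alpha+ax+a'x^2&b\\c&f\end{pmatrix},$$
where $\alpha=h_{31}$, $a=h_{21}+h_{32}$, $b=h_{34}$ and $c=h_{41}$. Write $Z$ as in Lemma 3.6, with $p=p_0+p_1x+p_2x^2$ and constant $q,u,v$. Then (5) becomes
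$$
[p,\ \alpha+ax+a'x^2]+(qc-bu)x^2\equiv0\pmod{x^3},
$$
$$
p_0b=\alpha q+bv,\qquad u\alpha+vc=cp_0,\qquad[v,f]+ub-cq=0.
$$

Suppose that $\alpha=0$ and $[a,bc]\ne0$. Then $p_0$ commutes with $a$, and $p_0bc=bvc=bcp_0$. So $p_0$ is real. As $b\ne0$, we also have $v=p_0$. Thus $\hat A$ is exceptional.

In all other cases there is a nontrivial solution. If $\alpha\ne0$, take
$$v=1,\qquad q=-\alpha^{-1}b,\qquad u=-c\alpha^{-1},\qquad p=\alpha^{-1}bc\alpha^{-1}x^2.$$
If $b=c=0$, take $v=1$ and $p=q=u=0$.

There remains the case $\alpha=0$, $[a,bc]=0$ and $(b,c)\ne(0,0)$. By Remark 3.1 and a diagonal similarity, we may assume $b=1$, so that $[a,c]=0$. Put $v=p_0$, $u=cq-[p_0,f]$ and $g=a'+f$. The system reduces to
$$
[p_0,a]=[p_0,c]=0,\qquad[p_0,g]+[p_1,a]+[q,c]=0.
$$
Take $(p_0,p_1,q)=(a,g,0)$ if $a$ is non-real, and $(c,0,g)$ if $c$ is non-real. If both are real, take a non-real $p_0$ commuting with $g$. ∎

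### 4.2 Laplacian matrices for formation control

Consider a directed graph whose arcs carry unit dual quaternion weights. Its Laplacian is the diagonal matrix of out-degrees minus the weighted adjacency matrix [11]. For a balanced graph, the Laplacian is similar to a real matrix. In general, it need not even have a complex form.

**Example 4.1.** Let
$$
\hat M=\begin{pmatrix}1&1&0&0\\ \mathbf i\epsilon&1&1&0\\0&0&1&\mathbf j\epsilon\\ \mathbf i\epsilon&0&0&1\end{pmatrix}.
$$
By Theorem 4.1, $\hat M$ has no complex form. Split each entry $w\epsilon$ as $(1+w\epsilon)+(-1)$. The nonzero entries of $\hat M$ are then made up of twelve unit dual quaternions in total, with at most four in each row.

Start with vertices $1,2,3,4$. For each of the twelve terms $\hat q$, in position $(i,j)$, add a vertex $z$, an arc $i\to z$ of weight $\hat q$, and an arc $z\to j$ of weight $1$. Add three vertices with no outgoing arcs. Finally, add arcs of weight $1$ into these three vertices until each of the first sixteen has out-degree four. The Laplacian is
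$$
\hat L=\begin{pmatrix}4I_4&-\hat P&*\\-\hat Q&4I_{12}&*\\0&0&0\end{pmatrix},\qquad \hat P\hat Q=\hat M.
$$

The standard part $L_s$ is real, with characteristic polynomial $t^3(t-4)^8(t-3)^4(t-5)^4$. Define $\hat R=\hat M^{1/2}$ by the terminating binomial series. Then
$$
\hat L\hat U=\hat U(4I-\hat R),\qquad \hat U=\begin{pmatrix}I_4\\ \hat Q\hat R^{-1}\\0\end{pmatrix}.
$$
Since $\hat R-I$ is nilpotent and $3$ has multiplicity four in $L_s$, the columns of $\hat U$ span the whole generalized eigenspace of $\hat L$ at $3$.

If $\hat X$ commutes with $\hat L$, it preserves this space. Hence $\hat X\hat U=\hat U\hat Y$, where $\hat Y$ commutes with $\hat R$ and therefore with $\hat M$. By Theorem 3.1, $Y_s$ has a real eigenvalue, and so does $X_s$. Applying Theorem 3.1 again, we conclude that $\hat L$ has no complex form.

## 5 Conclusion

We determined when the Jordan-like form of a DQM can be made dual complex. The only obstruction is an exceptional summand of odd multiplicity. A standard part excludes this obstruction exactly when its real eigenvalues have admissible Jordan types. Consequently, the reduction of dual quaternion matrices to dual complex matrices first fails at order four, and the reduction of self-conjugate dual complex similarity classes to dual number matrices first fails at order eight.

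Two problems remain open. One is to find the best constant in Theorem 3.9. The other is to characterize the directed graphs whose Laplacians have complex forms for all unit dual quaternion weights.
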